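\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\newcommand{\fl}{{(i)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\diag}{diag}

\title{Identical Systems, Private Coordinates: Federated System\\ Identification Can Need Exponentially Many Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ clients that observe the same $n$-state linear system, each in its own unknown orthonormal coordinates. In shared coordinates, federated identification reduces the estimation error by a factor of $\sqrt M$. We prove that this gain does not survive in private coordinates. For every $M\le e^{n}$, the minimax error of the whole federation is within a universal constant of that of one client, even if the model is only required up to a similarity transformation. Hence the heterogeneity parameter in the \texttt{FedSysID} guarantee cannot be replaced by any coordinate-free metric. For single-input systems of fixed dimension, we show that the optimal error decays exactly as $M^{-1/(2n)}$, and that one round of communication attains this rate. Even testing stability can take exponentially many clients where polynomially many suffice in shared coordinates.
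\end{abstract}

\section{Introduction}

In system identification, one fits a dynamical model to recorded trajectories. For a fully observed linear time-invariant (LTI) system with $n$ states and at most $n$ inputs, $N\gtrsim n$ rollouts of length $T$ determine the system matrices to a spectral-norm accuracy of order
\[
\sigma\triangleq\sqrt{\frac{n}{NT}}.
\]
When rollouts are expensive, the owners of similar systems may cooperate. Wang, Toso and Anderson~\cite{wang} formulated this as a federated learning (FL) problem. They showed that if the system matrices of $M$ clients are within $\epsilon$ of one another, then pooled least squares has a statistical error of order $(MN)^{-1/2}$ and a bias of order $\epsilon$. They named system-theoretic heterogeneity metrics as a next step.

There is a good reason to want such a metric: $\epsilon$ depends on the state coordinates. Identical vehicles whose sensors are mounted at different angles have different system matrices, although their poles and input--output behavior agree. One would expect such a fleet to lose little, provided that we only ask for a model up to a change of coordinates. This leads to two questions: i) \emph{Does the $\sqrt M$ gain persist when both heterogeneity and error are measured without reference to coordinates?} ii) \emph{If not, how many clients does it take for collaboration to help?}

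\subsection*{Contributions}

\begin{itemize}
\item \textbf{No gain without shared coordinates:} For clients that differ only by orthogonal changes of coordinates, we prove that the minimax error up to similarity is of order $\sigma/\sqrt M+\min\{\epsilon,\sigma\}$ for all $M\le e^n$. The constants are universal. Once $\epsilon\ge\sigma$, ignoring the other clients is optimal up to a constant. The lower bound allows the server to see all the raw data.

\item \textbf{Exact convergence rate:} For single-input systems, the optimal dependence on $M$ is $M^{-1/(2n)}$. A small target error $\eta$ takes $\eta^{-\Theta(n)}$ clients, against $\Theta(\sigma^2/\eta^2)$ in shared coordinates.

\item \textbf{An explicit example:} The hard instance is a ring of first-order lags closed by feedback of unknown sign. A version of it is stable for one sign and unstable for the other. Deciding which takes more than $e^n$ clients in private coordinates and $\mathcal O(n^4T^2)$ in shared ones.
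\end{itemize}

\paragraph{Notation:} We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $Z^\dagger$ for the pseudoinverse, $e_j$ for standard basis vectors, and $O(n)$ for the orthogonal group. For a random matrix or scalar $Y$, $\|Y\|_{L^r}=(\E\|Y\|^r)^{1/r}$. The characteristic polynomial of $A$ is $\chi_A(z)=\det(zI-A)$. The symbols $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We do not optimize them.

\section{Related Work}

\textbf{System identification:} Finite-sample bounds for learning one system from many rollouts appear in~\cite{dean,tu}. Tsiamis and Pappas~\cite{tsiamis} showed that identification can require exponentially many samples when some states are excited only indirectly. Our obstruction is of another kind. Noise excites every state directly, and the same systems are easy to learn in shared coordinates.

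\medskip\noindent\textbf{Federated learning (FL):} The guarantees in~\cite{wang,xin,modi,fan} relate the clients' matrices in one common basis. For personalized FL with a common parameterization, Chen et al.~\cite{chen} proved a minimax alternative between pooling and local training. Lower bounds of that type vary the clients' models. Here all clients have the same model, so each of them carries information on exactly the object being estimated. Afsari and Vidal~\cite{afsari} introduced a distance between realizations modulo orthogonal changes of basis. The closest work to our setting is FedAlign~\cite{kececi}, which identifies misaligned states as an obstacle to federated identification, aligns the local models before averaging, and evaluates the method experimentally. We know of no earlier lower bound for this problem.

\medskip\noindent\textbf{Estimation under group actions:} Our problem is one of orbit recovery, where matching low-degree invariants is the standard source of lower bounds~\cite{brw,bandeira}. Exponents that deteriorate with the model order are also familiar from finite mixtures~\cite{heinrich,wu}. The general orbit-recovery theory treats the dimension as fixed. Dimension-explicit results are available for cyclic shifts and planar rotations~\cite{romanov,dou}. Our group has dimension of order $n^2$, and to rule out any gain we must reach the single-client accuracy without losing a factor that grows with $n$. For this we adapt the loop equations for Haar matrix integrals~\cite{cgm,gn}, in the multi-trace form and with the type of weighted contraction argument used by Chatterjee~\cite{chatterjee}. Related expansions of unitary integrals are studied in~\cite{novak}.

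\section{System Identification in Shared Coordinates}

We use the data model of~\cite{wang} with unit variances. Client $i\in[M]$ records the states and inputs of $N$ rollouts of
\begin{equation}\label{eq:sys}
x_{t+1}^\fl=A^\fl x_t^\fl+B^\fl u_t^\fl+w_t^\fl,\qquad t=0,\dots,T-1,
\end{equation}
where $x_t^\fl\in\R^n$ and $u_t^\fl\in\R^p$. All initial states, inputs and noise vectors are independent standard Gaussians. Let $\Theta^\fl=[A^\fl\;\,B^\fl]$. Throughout, $n\ge2$, $1\le p\le n$ and $N\ge8(n+p)$. The last condition is implied by the sample-size requirement of~\cite{wang}. Our lower bounds use only $NT\ge n$.

\subsection{Least-Squares Procedure}

Let $X_t^\fl,W_t^\fl\in\R^{n\times N}$ and $Z_t^\fl\in\R^{(n+p)\times N}$ collect the states, the noise vectors and the state--input pairs of client $i$ at time $t$. We regress across rollouts at a fixed time, as in~\cite{dean}, and then average over time:
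\begin{equation}\label{eq:local}
\hat\Theta^\fl=[\hat A^\fl\;\,\hat B^\fl]\triangleq\frac1T\sum_{t=0}^{T-1}X_{t+1}^\fl\big(Z_t^\fl\big)^\dagger .
\end{equation}

\begin{lemma}\label{lem:local}
For any $M\ge1$ and any systems $\Theta^{(1)},\dots,\Theta^{(M)}$,
\[
\Big\|\frac1M\sum_{i=1}^M\big(\hat\Theta^\fl-\Theta^\fl\big)\Big\|_{L^{2n}}\le\frac{C\sigma}{\sqrt M},
\qquad\text{and}\qquad
\E\,\chi_{\hat A^\fl}=\chi_{A^\fl}\quad\text{for all }i\in[M].
\]
\end{lemma}

This lemma and all later statements are proved in the Appendix. When the $\Theta^\fl$ coincide, averaging the local estimates (the mean-group method of~\cite{pesaran}) therefore has error $\mathcal O(\sigma/\sqrt M)$. This is our benchmark.

\section{Federated System Identification in Private Coordinates}

We keep the heterogeneity assumption of~\cite{wang}, allowing $\epsilon=\infty$.

\begin{assume}[Bounded heterogeneity]\label{as:eps}
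For all $i,j\in[M]$, $\|A^\fl-A^{(j)}\|\le\epsilon$ and $\|B^\fl-B^{(j)}\|\le\epsilon$.
\end{assume}

We add the promise that all of this heterogeneity comes from the choice of coordinates.

\begin{assume}[Identical systems]\label{as:same}
There are matrices $A,B$ with $\|A\|,\|B\|\le2$ and unknown $Q_1,\dots,Q_M\in O(n)$ such that $A^\fl=Q_iAQ_i^\top$ and $B^\fl=Q_iB$.
\end{assume}

Under Assumption~\ref{as:same}, the clients are at distance zero in every metric that is insensitive to a change of state coordinates. Examples are the alignment distance~\cite{afsari} and any distance between their transfer functions to a common physical output. We measure the error up to similarity:
\[
\err(\bar\Theta,\Theta)\triangleq\inf_{S\in\R^{n\times n}\text{ invertible}}\max\big\{\|S\bar AS^{-1}-A\|,\ \|S\bar B-B\|\big\}.
\]
This is a backward error: it is below $\eta$ when $\bar\Theta=[\bar A\;\,\bar B]$ is similar to a system within $\eta$ of the truth. It takes the same value for every client. It is at most the error used in~\cite{wang}, which corresponds to $S=I$, and at most the error up to orthogonal alignment. Lower bounds for $\err$ therefore apply to both.

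The \emph{minimax error} $\Risk=\Risk(n,p,M,N,T,\epsilon)$ is the infimum of all $\eta$ for which some estimator satisfies $\err(\bar\Theta,\Theta^{(1)})\le\eta$ with probability at least $3/4$ whenever Assumptions~\ref{as:eps} and~\ref{as:same} hold. The estimator may use $\epsilon$ and the raw data of all clients.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\kappa>0$ such that, for all $M\ge1$ and $\epsilon\in[0,\infty]$,
\[
\Risk\ \ge\ c\Big(\underbrace{\frac{\sigma}{\sqrt M}}_{\text{pooled error}}+\underbrace{\min\big\{\epsilon,\ \sigma\psi_n(M)\big\}}_{\text{cost of private coordinates}}\Big),
\qquad
\psi_n(M)\triangleq\max\Big\{M^{-\kappa/n},\ \frac1nM^{-1/(2n)}\Big\}.
\]
This remains true if the systems are controllable, $A$ is normal with $\|A\|\le3/4$, and all clients have the same known input matrix.
\end{theorem}

The factor $\psi_n(M)$ stays bounded below until $M$ is exponential in $n$. On the instances used in the proof, the state--input covariances lie between $I$ and $5I$. Under its sample-size condition, the main theorem of~\cite{wang} then gives the error bound
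\[
\mathcal O\Big(\sqrt{\frac{n\log(nT)}{MN}}+\epsilon\Big)
\]
at constant confidence. Replacing $\epsilon$ by a coordinate-free metric would delete the second term. Theorem~\ref{thm:lower} shows that the resulting bound is false for every algorithm: take $\epsilon=\sigma$ and $T\log(nT)\ll M\le e^n$.

For upper bounds we use the following one-round procedure. Its last option follows the idea of averaging in canonical form from FedAlign~\cite{kececi}. By Lemma~\ref{lem:local}, the local estimator~\eqref{eq:local} makes that average exactly unbiased.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1}

\smallskip
\emph{Client side:} each client $i$ computes $\hat\Theta^\fl$ from~\eqref{eq:local} and sends it to the server.

\smallskip
\emph{Server side:} return one of
\begin{enumerate}
\item[(a)] the local model $\hat\Theta^{(1)}$;
\item[(b)] the average $\frac1M\sum_i\hat\Theta^\fl$;
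\item[(c)] if $p=1$, the controllable canonical form with characteristic polynomial $\bar\chi=\frac1M\sum_i\chi_{\hat A^\fl}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
For all $M\ge1$ and $\epsilon\in[0,\infty]$, we have $\Risk\le C\min\{\sigma,\ \sigma/\sqrt M+\epsilon\}$. If $p=1$, then also $\Risk\le CM^{-1/(2n)}$. Algorithm~1 attains these bounds, with the option chosen from $(n,p,M,N,T,\epsilon)$.
\end{theorem}

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item[(i)] If $M\le e^n$, then $\Risk\asymp\sigma/\sqrt M+\min\{\epsilon,\sigma\}$. In particular, $\Risk\asymp\sigma$ when $\epsilon\ge\sigma$.
\item[(ii)] If $p=1$ and $\epsilon=\infty$, then for every $M$,
\[
\frac{c\sigma}{n}\,M^{-1/(2n)}\le\Risk\le C\,M^{-1/(2n)} .
\]
Moreover, for $0<\eta\le c\sigma^2$, the least $M$ with $\Risk\le\eta$ satisfies $\log M\asymp n\log(1/\eta)$.
\end{enumerate}
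\end{corollary}

For $\epsilon=0$, the two theorems give $\Risk\asymp\sigma/\sqrt M$ for every $M$. The same accuracy $\eta$ then takes only $\Theta(\sigma^2/\eta^2)$ clients.

\section{Example: A Ring with Feedback of Unknown Sign}\label{sec:example}

We now describe the systems behind Theorem~\ref{thm:lower}. For $\alpha\ge0$ and $\theta>0$, let
\begin{equation}\label{eq:ring}
A_\pm=\alpha I+\theta U_\pm,\qquad
U_\pm=\begin{bmatrix}0&\pm1\\ I_{n-1}&0\end{bmatrix},\qquad
B=[\,e_1\;\,0\;\cdots\;0\,].
\end{equation}
Each state drives the next, and the last feeds back into the first with a positive or a negative sign. Such cyclic systems are classical in stability theory~\cite{arcak}. Both pairs $(A_\pm,B)$ are controllable. The matrices $U_\pm$ are orthogonal, with characteristic polynomials $z^n\mp1$.

Each client draws its frame independently as $Q_i=\diag(1,Q)$, with $Q$ Haar distributed on $O(n-1)$. Then $B^\fl=B$ for all $i$, and Assumption~\ref{as:eps} holds with $\epsilon=2\theta$. Let $\mathbb P_\pm$ be the law of one client's data, averaged over its frame.

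\begin{proposition}\label{prop:tv}
Let $g=\sum_{t=0}^{T-1}(\alpha+\theta)^t$. There is a universal $c_1\in(0,1)$ such that, if $\theta g\le c_1\sigma\psi_n(M)$, then the total variation distance between $\mathbb P_+^{\otimes M}$ and $\mathbb P_-^{\otimes M}$ is at most $1/3$.
\end{proposition}

Two features make the example work. First, flipping the signs of coordinates moves the feedback sign to any link of the ring, so the sign first appears in the likelihood at order $n$. Second, $\det U_+=-\det U_-$. This keeps the two real similarity classes at distance at least $\theta$, although their poles are within $\pi\theta/n$ of each other.

A different choice of $\alpha$ shows that the difficulty is not tied to our error measure.

\begin{corollary}\label{cor:stable}
There are $\alpha,\theta$ and a margin $\gamma\asymp\sigma/(n^2T)$ such that $\|A_-\|\le1-\gamma$, $A_+$ has the eigenvalue $1+\gamma$, and the following hold.
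\begin{enumerate}
\item[(i)] If all clients share one unknown frame, then $M\ge Cn^4T^2$ clients can decide whether the system is stable with success probability at least $3/4$.
\item[(ii)] If the frames are private and $M\le e^n$, then every test errs with probability at least $1/3$ for some sign and some frames.
\end{enumerate}
\end{corollary}

\section{Conclusions}

We showed that the $\sqrt M$ gain in federated system identification depends on a shared coordinate system. Without one, identical systems yield only a constant-factor worst-case gain until the number of clients is exponential in the state dimension. The rate is sharp in all parameters for $M\le e^n$. For larger $M$ we determined the exponent of $M$ for single-input systems. The joint dependence on $\sigma$ and $M$ in that range remains open, as does the multi-input exponent. Our example is only weakly controllable from its input. It would be useful to know how much controllability suffices to align the clients and restore the gain.

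\section{Appendix}

We first prove Lemma~\ref{lem:local}. We then give three auxiliary lemmas, followed by the proofs of Proposition~\ref{prop:tv}, the theorems and the corollaries. We use four standard facts, in which $r\ge2$.

\begin{enumerate}
\item[(F1)] If $Y$ is a random $m\times m'$ matrix and $r\ge m+m'$, then $\|Y\|_{L^r}\le18\sup_{\|u\|=\|v\|=1}\|u^\top Yv\|_{L^r}$. Indeed, $\|Y\|$ is at most twice the maximum of $u^\top Yv$ over at most $9^{m+m'}$ fixed pairs of unit vectors~\cite[Section~4.4]{vershynin}.
\item[(F2)] For a standard Gaussian vector $\zeta$ and a square matrix $\Gamma$, $\|\zeta^\top\Gamma\zeta-\Tr\Gamma\|_{L^r}\le C(\sqrt r\|\Gamma\|_F+r\|\Gamma\|)$. This is the moment form of the Hanson--Wright inequality~\cite[Theorem~6.2.1]{vershynin}.
\item[(F3)] For a standard Gaussian $d\times N$ matrix $G$ with $d\ge2$ and $N\ge d+4$, and for $t\ge1$, $\mathbb P\big(\|G^\dagger\|\ge te\sqrt N/(N-d+1)\big)\le t^{-(N-d+1)}$~\cite[Proposition~10.4]{hmt}.
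\item[(F4)] A continuous martingale $\mathcal M$ started at zero, with quadratic variation $[\mathcal M]$, satisfies $\|\mathcal M_t\|_{L^r}\le2\sqrt r\,\|[\mathcal M]_t^{1/2}\|_{L^r}$~\cite{carlen}.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:local}}

Put $d=n+p$ and $r=2d$. The columns of $Z_t^\fl$ are i.i.d.\ centered Gaussians with covariance at least $I$. Since $r\le(N-d+1)/2$, integrating (F3) gives $\|(Z_t^\fl)^\dagger\|_{L^r}\le C/\sqrt N$. By~\eqref{eq:sys},
\[
\hat\Theta^\fl-\Theta^\fl=\frac1T\sum_{t=0}^{T-1}W_t^\fl(Z_t^\fl)^\dagger .
\]
Realize the $W_t^\fl$ as successive unit increments of a matrix Brownian motion, with all inputs and initial states known at time zero. For unit vectors $u,v$, the sum $\sum_{i,t}u^\top W_t^\fl(Z_t^\fl)^\dagger v$ is then a stochastic integral with quadratic variation $\sum_{i,t}\|(Z_t^\fl)^\dagger v\|^2$. By the triangle inequality, the latter has $L^{r/2}$ norm at most $CMT/N$. Now (F4) and (F1) bound the $L^r$ norm of the averaged error by $C\sqrt{r/(MNT)}$. The first claim follows from $2n\le r\le4n$.

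For the second claim, drop the client index and write $\hat A=A+\sum_tE_t$, where $E_t$ consists of the first $n$ columns of $W_tZ_t^\dagger/T$. Given the inputs, the initial states and $W_0,\dots,W_{t-1}$, the rows of $E_t$ are independent and centered. The determinant is linear in each row, so $\det(zI-A-\sum_{s<t}E_s)$ is a martingale in $t$. It is integrable by the moment bound on $Z_t^\dagger$. Comparing $t=0$ with $t=T$ proves the claim.\qed

\subsection{Auxiliary results}

The first lemma controls the logarithm of a Haar integral up to an order proportional to the dimension. Let $Q$ be Haar distributed on $O(h)$, and write $\tr=\Tr/h$. A \emph{word of length $\ell\ge0$} is an expression
\[
P=D_0Q^{\iota_1}D_1\cdots Q^{\iota_\ell}D_\ell,
\]
where $\iota_j\in\{\pm1\}$ and the $D_j\in\R^{h\times h}$ are deterministic with $\|D_j\|\le1$. We call the factors $Q^{\iota_j}$ its letters. Products and transposes of words are words, and $|\tr P|\le1$.

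\begin{lemma}\label{lem:loop}
There are universal constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $\beta\ge0$, let $H_1,H_2,H_3$ be words of length one or two, and set
\[
f=\beta h\sum_{j=1}^3\Tr H_j,\qquad \Phi(s)=\log\E e^{sf}\quad(s\in\R).
\]
Then, for every integer $1\le k\le1+c_0h$,
\[
\Big|\Phi(1)-\sum_{j=0}^{k-1}\frac{\Phi^{(j)}(0)}{j!}\Big|\le h^2(C_0\beta)^k .
\]
\end{lemma}

\begin{proof}
Take $K=300$, $c_0=1/(32K)$ and $C_0=48K^4$. The case $k=1$ follows from $|f|\le3\beta h^2$. So assume $k\ge2$, which forces $h\ge32K$.

\emph{Step 1: weights.} A \emph{monomial} is an expression $F=b_0\prod_{j=1}^r\tr P_j$, where $|b_0|\le1$, $r\ge0$, and the $P_j$ are words of lengths $\ell_j\ge1$. Normalized traces of words of length zero are absorbed into $b_0$. The length and weight of this expression are $|F|=\sum_j\ell_j$ and $\wt(F)=\prod_jv(\ell_j)$, where
\[
v(\ell)=K^{2\ell-1}\omega(\ell),\qquad \omega(\ell)=\frac1{\ell^2}+\frac1h\quad(\ell\ge1),\qquad v(0)=1.
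\]
We have $|F(Q)|\le1\le\wt(F)$ for every $Q$. The function $\omega$ is decreasing, and $\omega(m)\le4\omega(\ell)$ for $m\ge\ell/2$. Hence, for $\ell\le h$,
\begin{equation}\label{eq:conv}
\sum_{m=1}^{\ell-1}\omega(m)\omega(\ell-m)\le8\omega(\ell)\sum_{1\le m\le\ell/2}\omega(m)\le18\,\omega(\ell).
\end{equation}

\emph{Step 2: the loop equation.} Let $\langle F\rangle_s=\E[Fe^{sf}]/\E e^{sf}$. Consider a monomial with $r\ge1$, and write it as $F=(\tr P)\,G$, where $P=P_1$ has length $\ell$. By transposition and cyclicity of the trace, we may assume that $P=QD_1Q^{\iota_2}\cdots Q^{\iota_\ell}D_\ell$.

Let $\Omega_{ab}=e_ae_b^\top-e_be_a^\top$, and let $\partial_{ab}$ be the derivative along $Q\mapsto e^{t\Omega_{ab}}Q$ at $t=0$. The derivative of any word is $\sum_j\iota_jX_j\Omega_{ab}Y_j$. Here $X_jY_j$ is the word, cut just before its $j$-th letter if $\iota_j=1$ and just after that letter if $\iota_j=-1$. Invariance of Haar measure gives
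\begin{equation}\label{eq:haar}
\sum_{a,b=1}^h\E\,\partial_{ab}\big(P_{ab}\,G\,e^{sf}\big)=0 .
\end{equation}
We expand~\eqref{eq:haar} using the identities
\begin{align*}
\sum_{a,b}(X\Omega_{ab}Y)_{ab}&=\Tr X\,\Tr Y-\Tr(XY^\top),\\
\sum_{a,b}P_{ab}\Tr(X\Omega_{ab}Y)&=\Tr(PYX)-\Tr\big(P(YX)^\top\big).
\end{align*}
The first letter of $P$ has $X_1=I$ and contributes $h(h-1)F$. Dividing by $h(h-1)\ge h^2/2$, we obtain
\begin{equation}\label{eq:loop}
\langle F\rangle_s=\sum_\nu a_\nu\langle F_\nu\rangle_s+s\sum_\nu a'_\nu\langle F'_\nu\rangle_s ,
\end{equation}
with coefficients that do not depend on $s$. The first sum consists of the terms (a)--(c) below, and the second of the terms (d).
\begin{enumerate}
\item[(a)] For each $2\le j\le\ell$, one term replaces $\tr P$ by $\tr X_j\tr Y_j$. Its coefficient has modulus at most $2$.
\item[(b)] For each $2\le j\le\ell$, one term replaces $\tr P$ by $\tr(X_jY_j^\top)$. Its coefficient has modulus at most $2/h$.
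\item[(c)] For each $2\le j\le r$, there are $2\ell_j$ terms that replace $\tr P\tr P_j$ by the normalized trace of one word of length $\ell+\ell_j$. Their coefficients have modulus at most $2/h^2$.
\item[(d)] At most $12$ terms replace $P$ by a word of length $\ell+1$ or $\ell+2$. Their coefficients have modulus at most $2\beta$.
\end{enumerate}

\emph{Step 3: contraction.} Suppose $|F|\le L\le h/(16K)$. For each type of term, we sum the modulus of the coefficient times the ratio of the new weight to $\wt(F)$.

In (a), the length $m$ of $X_j$ lies in $\{1,\dots,\ell\}$, and each value occurs at most twice. For $m<\ell$ the weight ratio is $K^{-1}\omega(m)\omega(\ell-m)/\omega(\ell)$. By~\eqref{eq:conv}, these terms contribute at most $72/K$. The value $m=\ell$ occurs only if $j=\ell$ and $\iota_\ell=-1$. In that case $Y_j$ is deterministic, and the first and last letters of $X_j$ cancel in the trace. The ratio is then $v(\ell-2)/v(\ell)\le1/K$. So (a) contributes at most $74/K\le1/4$.

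In (b) the ratio is $1$. In (c) it is
\[
\frac{K\,\omega(\ell+\ell_j)}{\omega(\ell)\,\omega(\ell_j)}\le\frac{K}{\omega(\ell_j)}\le Kh,
\]
which is the reason for the term $1/h$ in $\omega$. Together, (b) and (c) contribute at most $2\ell/h+4K(L-\ell)/h\le1/4$. In (d) the ratio is at most $K^4$. Thus
\begin{equation}\label{eq:contract}
\sum_\nu|a_\nu|\wt(F_\nu)\le\tfrac12\wt(F),\qquad
\sum_\nu|a'_\nu|\wt(F'_\nu)\le24K^4\beta\wt(F),
\end{equation}
where $|F_\nu|\le L$ and $|F'_\nu|\le L+2$.

\emph{Step 4: Taylor remainders.} Let $\rho_j(F,s)$ be $\langle F\rangle_s$ minus the terms of order less than $j$ in its Taylor series at $s=0$. Define
\[
\delta_j(L)=\sup\big\{|\rho_j(F,s)|/\wt(F):\ |F|\le L,\ 0\le s\le1\big\}.
\]
This is finite because $f$ is bounded and monomials are uniformly bounded. Also, $\delta_0(L)\le1$. Let $j\ge1$. Constant monomials have $\rho_j=0$. For the others, \eqref{eq:loop} gives
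\[
\rho_j(F,s)=\sum_\nu a_\nu\rho_j(F_\nu,s)+s\sum_\nu a'_\nu\rho_{j-1}(F'_\nu,s).
\]
By~\eqref{eq:contract}, $\delta_j(L)\le\frac12\delta_j(L)+24K^4\beta\,\delta_{j-1}(L+2)$. That is,
\[
\delta_j(L)\le C_0\beta\,\delta_{j-1}(L+2)\qquad\text{for }L\le h/(16K).
\]
Since $2(k-1)\le h/(16K)$, iterating yields $\delta_{k-1}(2)\le(C_0\beta)^{k-1}$. Finally, $\Phi'(s)=\beta h^2\sum_j\langle\tr H_j\rangle_s$ and $\wt(\tr H_j)\le K^3$. Integrating over $s\in[0,1]$ bounds the remainder of $\Phi$ by $3K^3\beta h^2(C_0\beta)^{k-1}\le h^2(C_0\beta)^k$.
\end{proof}

The next lemma bounds the statistic through which a client's likelihood depends on its frame.

\begin{lemma}\label{lem:Y}
Let one client observe the system $(\alpha I+\theta V,B)$, with $V\in O(n)$ fixed and $B$ as in~\eqref{eq:ring}. Writing $l$ for the rollout index, define
\begin{equation}\label{eq:Y}
Y=\sum_{l=1}^N\sum_{t=0}^{T-1}\big(x_{l,t+1}-\alpha x_{l,t}-Bu_{l,t}\big)x_{l,t}^\top .
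\end{equation}
Let $g$ be as in Proposition~\ref{prop:tv}. If $\lambda\triangleq\theta g/\sigma\le1$, then $\theta\|Y\|_{L^{2n}}\le Cn\lambda$.
\end{lemma}

\begin{proof}
Let $X,W\in\R^{n\times NT}$ collect the $x_{l,t}$ and $w_{l,t}$ for $0\le t<T$. Then $Y=(W+\theta VX)X^\top$. Let $\zeta$ be the standard Gaussian vector of all initial states, inputs and noise.

Each trajectory is the convolution of the powers of $\alpha I+\theta V$ with the sequence $x_0,\ Bu_0+w_0,\ Bu_1+w_1,\dots$. By Young's inequality, $\|X\|_F\le\sqrt2\,g\|\zeta\|$. Hence, for unit vectors $u,v$, the linear maps $\zeta\mapsto X^\top v$ and $\zeta\mapsto W^\top u$ into $\R^{NT}$ have norms at most $\sqrt2\,g$ and $1$.

It follows that $u^\top Yv=\zeta^\top\Gamma\zeta$ for a matrix $\Gamma$ of rank at most $NT$. Since $\theta g\le\sigma\le1$, we have $\|\Gamma\|\le(1+\sqrt2\,\theta g)\sqrt2\,g\le4g$. Also $\E WX^\top=0$, so the Cauchy--Schwarz inequality gives $|\E u^\top Yv|\le2\theta g^2NT$. Using (F2), (F1) and $n\le NT$, we obtain
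\[
\theta\|Y\|_{L^{2n}}\le C\big(\theta g\sqrt{nNT}+\theta^2g^2NT\big)=Cn(\lambda+\lambda^2)\le 2Cn\lambda.\qedhere
\]
\end{proof}

The last lemma converts an error in the characteristic polynomial into a real perturbation of the matrix. Closeness of the roots alone would not be enough, as $U_+$ and $U_-$ show.

\begin{lemma}\label{lem:lift}
Let $A\in\R^{n\times n}$ with $\|A\|\le2$. Let $q$ be a real monic polynomial of degree $n$ with $\max_{|z|\le3}|q(z)-\chi_A(z)|<\delta\le1$. Then there is a real matrix $E$ with $\|E\|\le8\delta^{1/n}$ and $\chi_{A+E}=q$.
\end{lemma}

\begin{proof}
The open set $\mathcal D=\{z\in\mathbb C:|\chi_A(z)|<\delta\}$ lies in $\{|z|<3\}$. For $s\in[0,1]$, the monic polynomial $\chi_A+s(q-\chi_A)$ has no root on the boundary of $\mathcal D$. By continuity of the roots, each component of $\mathcal D$ contains equally many roots of $q$ and of $\chi_A$.

Each component has diameter at most $\eta\triangleq4\delta^{1/n}$, by P\'olya's projection argument. Indeed, take two points of a component at distance $D$, and project the roots of $\chi_A$ onto the line through them. Projection does not increase distances, and the projection of the component covers the segment between the points. So the monic polynomial with the projected roots has modulus below $\delta$ on a segment of length $D$. Chebyshev's lower bound for monic polynomials gives $2(D/4)^n\le\delta$.

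We also need a fact about real $2\times2$ matrices. Each can be written as $xI+rJ+H$, where $J$ is rotation by $\pi/2$ and $H$ is symmetric and traceless. Its eigenvalues are $x\pm\sqrt{\|H\|^2-r^2}$. Suppose they equal $x\pm\mathrm iy$ with $y\ge0$, so that $|r|=\sqrt{\|H\|^2+y^2}$. Given $x'\in\R$ and $y'\ge0$, replace $x$ by $x'$ and $|r|$ by $\sqrt{\|H\|^2+y'^2}$, keeping the sign of $r$. This moves the eigenvalues to $x'\pm\mathrm iy'$ by a real perturbation of norm at most $|(x+\mathrm iy)-(x'+\mathrm iy')|$.

A component that meets $\R$ is symmetric under conjugation, and we choose one real point in it. The other components come in conjugate pairs. We perturb $A$ in two steps.

First, take a real Schur form of $A$. Move the eigenvalues of every diagonal block that belongs to a symmetric component to the chosen real point. By the fact above, this is a block-diagonal perturbation of norm at most $\eta$.

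Second, take a real Schur form of the new matrix in which equal real eigenvalues are adjacent. Each symmetric component corresponds to an upper triangular stretch with constant diagonal. Cut that stretch into one $1\times1$ diagonal block for each real root of $q$ in the component, and one $2\times2$ block for each conjugate pair. The other components already have one $2\times2$ block for each conjugate pair of roots of $q$. Move the eigenvalues of each block to its assigned roots. This again costs at most $\eta$, and the result has characteristic polynomial $q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tv}}

Put $h=n-1$, $k=1+\lfloor c_0h\rfloor$ and $\kappa=1/c_0$, with $c_0$ from Lemma~\ref{lem:loop}. Then $c_0n/2\le k\le n$. Let $\lambda=\theta g/\sigma$, which is at most $1$ by hypothesis.

\emph{The likelihood.} Let $\mathbb P_0$ be the law of one client's data under $(\alpha I,B)$. For orthogonal $V$, the law under $(\alpha I+\theta V,B)$ has density
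\[
\exp\Big(\theta\Tr(Y^\top V)-\frac{\theta^2}2\sum_{l=1}^N\sum_{t=0}^{T-1}\|x_{l,t}\|^2\Big)
\]
with respect to $\mathbb P_0$, where $Y$ is given by~\eqref{eq:Y}. The second term in the exponent does not depend on $V$.

Fix the data. Let $\phi_1=e_1,\phi_2,\dots,\phi_n$ be the columns of $\tilde Q=\diag(1,Q)$, and set $\phi_{n+1}=\phi_1$ and $\xi_j=\theta\,\phi_{j+1}^\top Y\phi_j$. Then
\[
f_\pm\triangleq\theta\Tr\big(Y^\top\tilde QU_\pm\tilde Q^\top\big)=\xi_1+\dots+\xi_{n-1}\pm\xi_n .
\]
Let $\mathcal Z_\pm(s)=\E_Qe^{sf_\pm}$ and $\Phi_\pm=\log\mathcal Z_\pm$. The densities $p_\pm$ of $\mathbb P_\pm$ with respect to $\mathbb P_0$ satisfy
\begin{equation}\label{eq:tau}
\tau\triangleq\frac{p_+-p_-}{p_++p_-}=\frac{\mathcal Z_+(1)-\mathcal Z_-(1)}{\mathcal Z_+(1)+\mathcal Z_-(1)}=\tanh\frac{\Phi_+(1)-\Phi_-(1)}2 .
\end{equation}

\emph{Agreement below order $n$.} Multiplying $\phi_2,\dots,\phi_n$ by independent uniform signs $\varsigma_2,\dots,\varsigma_n$ preserves Haar measure. It multiplies $\xi_j$ by $\varsigma_j\varsigma_{j+1}$, where $\varsigma_1=\varsigma_{n+1}=1$. The product of $\varsigma_j\varsigma_{j+1}$ over a set of links has mean zero unless the set is empty or is the whole ring, in which case it equals one. Expanding each exponential into $\cosh$ and $\sinh$, as for the Ising model on a ring, gives
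\begin{equation}\label{eq:ising}
\mathcal Z_\pm(s)=\E_Q\Big[\prod_{j=1}^n\cosh(s\xi_j)\pm\prod_{j=1}^n\sinh(s\xi_j)\Big].
\end{equation}
Since $|\sinh\xi_j|\le\theta\|Y\|\cosh\xi_j$, we get
\begin{equation}\label{eq:tau1}
|\tau|\le(\theta\|Y\|)^n .
\end{equation}
Equation~\eqref{eq:ising} also shows that $\mathcal Z_+(s)-\mathcal Z_-(s)=\mathcal O(s^n)$ as $s\to0$. Hence $\Phi_+$ and $\Phi_-$ have the same Taylor coefficients of all orders below $n$.

\emph{Gaining a factor of $n$.} Write $Y=\begin{bmatrix}*&y_1^\top\\ y_2&Y'\end{bmatrix}$ with $Y'\in\R^{h\times h}$, and let $\Lambda=\sum_{j<h}e_{j+1}e_j^\top\in\R^{h\times h}$. Then
\[
f_\pm=\theta\Big(\Tr(Qe_1y_2^\top)+\Tr(Y'^\top Q\Lambda Q^{-1})\pm\Tr(Qe_hy_1^\top)\Big).
\]
Each of $y_1,y_2,Y'$ has norm at most $\|Y\|$, so Lemma~\ref{lem:loop} applies to $f_+$ and $f_-$ with $\beta=\theta\|Y\|/h$. The two Taylor polynomials coincide because $k\le n$. By~\eqref{eq:tau} and $h^2\le C^k$,
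\begin{equation}\label{eq:tau2}
|\tau|\le\tfrac12|\Phi_+(1)-\Phi_-(1)|\le h^2(C_0\beta)^k\le\big(C\theta\|Y\|/n\big)^k .
\end{equation}

\emph{Combining the clients.} Lemma~\ref{lem:Y} holds for each frame, and therefore under $\mathbb P_+$ and $\mathbb P_-$. With~\eqref{eq:tau1} and~\eqref{eq:tau2}, it bounds the squared Hellinger distance:
\begin{align*}
\mathsf H^2\triangleq\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2d\mathbb P_0
&\le\int\frac{(p_+-p_-)^2}{p_++p_-}\,d\mathbb P_0=\E_+\tau^2+\E_-\tau^2\\
&\le2\min\big\{(C_1\lambda)^{2k},\ (C_1n\lambda)^{2n}\big\},
\end{align*}
where $C_1\ge1$ is universal. Set $c_1=1/(5C_1)$. Since $M^{-\kappa/n}\le M^{-1/(2k)}$, the hypothesis $\lambda\le c_1\psi_n(M)$ implies
\[
C_1\lambda\le\tfrac15M^{-1/(2k)}\qquad\text{or}\qquad C_1n\lambda\le\tfrac15M^{-1/(2n)} .
\]
In either case $M\mathsf H^2\le2/25$. The squared Hellinger distance is subadditive over products, and the Hellinger distance dominates total variation. The distance in the proposition is therefore at most $\sqrt2/5<1/3$.\qed

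\subsection{Proof of Theorem~\ref{thm:lower}}

Use~\eqref{eq:ring} with $\alpha=1/2$ and $0<\theta\le1/4$. Then $A_\pm$ is normal, $\|A_\pm\|\le3/4$ and $g\le4$.

Suppose that $\err(\bar\Theta,[A_\pm\;\,B])<\theta$. Then $\|S(\bar A-\alpha I)S^{-1}-\theta U_\pm\|<\theta$ for some real invertible $S$. Every singular value of $\theta U_\pm$ equals $\theta$, so every matrix on the segment between these two is nonsingular. Hence $\det(\bar A-\alpha I)$ has the sign of $\det U_\pm$, and this sign identifies the feedback sign.

An estimator whose error is below $\theta$ with probability at least $3/4$ on all admissible instances thus yields a test whose two error probabilities sum to at most $1/2$. The same is true after averaging over admissible frames. This is impossible if the two averaged laws are within $1/3$ in total variation, since the sum is then at least $2/3$. In that case $\Risk\ge\theta$. We apply this observation twice.

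First, suppose $\epsilon>0$, draw the frames independently, and take $\theta=\min\{\epsilon/2,\ c_1\sigma\psi_n(M)/4\}$. Both assumptions hold for all frames, and Proposition~\ref{prop:tv} gives $\Risk\ge\theta$.

Second, give all clients the same random frame. Assumption~\ref{as:eps} then holds for every $\epsilon\ge0$, and the data are those of one client with $MN$ rollouts. Apply Proposition~\ref{prop:tv} with $(M,N)$ replaced by $(1,MN)$. Since $\psi_n(1)=1$, we get $\Risk\ge c_1\sigma/(4\sqrt M)$.

Averaging the two bounds proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

For options (a) and (b), take $S=I$. By Lemma~\ref{lem:local} and Markov's inequality, option (a) has error at most $C\sigma$ with probability at least $3/4$. Using also Assumption~\ref{as:eps}, option (b) has error at most $C\sigma/\sqrt M+\epsilon$ with probability at least $3/4$.

Now let $p=1$. By Lemma~\ref{lem:local} and Assumption~\ref{as:same}, the polynomials $\chi_{\hat A^\fl}$ are independent with common mean $\chi_A$. For $|z|=3$,
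\[
\E|\chi_{\hat A^\fl}(z)|^2\le\E\big(5+\|\hat A^\fl-A^\fl\|\big)^{2n}\le C^{2n},
\]
so $\E|\bar\chi(z)-\chi_A(z)|^2\le C^{2n}/M$. The difference $\bar\chi-\chi_A$ has degree below $n$. By Cauchy--Schwarz and Parseval, its squared maximum on $|z|\le3$ is at most $n$ times its mean square on $|z|=3$. Therefore, with probability at least $3/4$,
\[
\max_{|z|\le3}|\bar\chi(z)-\chi_A(z)|<\delta\triangleq C_2^{\,n}/\sqrt M ,
\]
where $C_2$ is universal. If $\delta>1$, then $M^{-1/(2n)}>1/C_2$, and option (a) already gives the claimed bound because $\sigma\le1$. If $\delta\le1$, then Lemma~\ref{lem:lift} provides a real $E$ with $\chi_{A+E}=\bar\chi$ and $\|E\|\le8C_2M^{-1/(2n)}$.

The pair $(A+E,B)$ is a limit of controllable pairs with characteristic polynomial $\bar\chi$. To see this, take the real Jordan form of $A+E$. Join the blocks that share an eigenvalue by arbitrarily small superdiagonal entries, using multiples of $I_2$ for complex pairs. The resulting matrix is cyclic and has the same characteristic polynomial, and its cyclic vectors are dense in $\R^n$.

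Every controllable single-input pair with characteristic polynomial $\bar\chi$ is similar to the output of option (c). The error of that output is therefore at most $\|E\|$.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}

If $M\le e^n$, then $\psi_n(M)\ge e^{-\kappa}$, and Theorem~\ref{thm:lower} gives the lower bound in (i). The upper bound follows from Theorem~\ref{thm:upper}, since $\min\{\sigma,\sigma/\sqrt M+\epsilon\}\le\sigma/\sqrt M+\min\{\epsilon,\sigma\}$.

The display in (ii) is immediate from the two theorems. They also show that $\Risk\le\eta$ requires $M\ge(c\sigma/\eta)^{n/\kappa}$ and is guaranteed by $M\ge(C/\eta)^{2n}$. If $\eta\le\min\{c^2\sigma^2,1/C\}$, the first threshold is at least $\eta^{-n/(2\kappa)}$ and the second is at most $\eta^{-4n}$.\qed

\subsection{Proof of Corollary~\ref{cor:stable}}

Choose
\[
\theta=c_1e^{-\kappa-1}\,\frac\sigma T,\qquad \gamma=\frac{\theta}{2n^2},\qquad \alpha=1+\gamma-\theta\ \ge\ \frac12 .
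\]
The matrix $A_+$ has the eigenvalue $\alpha+\theta=1+\gamma$. The matrix $A_-$ is normal, with eigenvalues $\alpha+\theta e^{\mathrm i\pi(2j+1)/n}$. Using $\sin(\pi/(2n))\ge1/n$,
\[
\|A_-\|^2=(\alpha+\theta)^2-4\alpha\theta\sin^2\frac{\pi}{2n}\le(1+\gamma)^2-4\gamma=(1-\gamma)^2 .
\]

With a shared frame, Lemma~\ref{lem:local} shows that $\bar A=\frac1M\sum_i\hat A^\fl$ is within $C\sigma/\sqrt M$ of $A^{(1)}$ with probability at least $3/4$. This is below $\gamma$ once $M\ge Cn^4T^2$. Declaring stability when $\|\bar A\|<1$ proves (i).

For (ii), $\gamma\le1/T$ gives $g\le T(1+\gamma)^T\le eT$. Hence $\theta g\le c_1e^{-\kappa}\sigma\le c_1\sigma\psi_n(M)$ for $M\le e^n$. By Proposition~\ref{prop:tv}, the two error probabilities of any test, averaged over the frames, sum to at least $2/3$. One of them is therefore at least $1/3$ for some fixed frames.\qed

\end{document}
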